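# A Substitution Proof That Dynamic Programming for Finite-Horizon POSGs Eliminates Very Weakly Dominated Strategies

Claude

*Autonomous unpublished manuscript*

## Abstract

Hansen, Bernstein and Zilberstein showed that their dynamic programming algorithm for finite-horizon partially observable stochastic games (POSGs) carries out iterated elimination of very weakly dominated strategies in the normal form. We give a simpler proof under the same assumptions: finitely many agents, states, actions and observations, and arbitrary rewards. The proof rests on one identity, which gives the change in value when all copies of a subtree are replaced by the same tree. It does not use linear programming duality, behavioral strategies or Kuhn's theorem, and it passes from a pruned subtree to the full horizon in one step. Optimality of the algorithm for agents with a common reward follows as a corollary.

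## 1. Introduction

Partially observable stochastic games model agents who act repeatedly in a shared environment, each guided by private observations. A finite-horizon POSG has a normal form, but the number of strategies can be doubly exponential in the horizon. Hansen, Bernstein and Zilberstein [5] proposed building strategies backward from the last stage and discarding dominated pieces along the way. Their main result (Theorem 2 of [5]) says that this amounts to iterated elimination of very weakly dominated strategies in the normal form.

This paper proves that result directly. Suppose a strategy contains a subtree $q$ that the algorithm prunes. Take any belief at the start of the game, and condition on reaching $q$. The pruning test supplies a tree that is at least as good as $q$ for the conditional belief. Substituting this one tree for every copy of $q$ loses no value and gives a strategy that survives the pruning step.

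### 1.1. Related work

The closest argument is the original one [5], from which we take the algorithm, the notion of belief, and the idea of replacing a dominated subtree. That argument has four steps:

1. Linear programming duality turns the pruning test into a dominating distribution.
2. The distribution is inserted at each copy of the subtree, giving a behavioral strategy whose value is at least as high.
3. The behavioral strategy is converted to a mixed one, by the equivalence due to Kuhn [8].
4. Induction carries dominance upward, one level at a time.

We keep only a value comparison, made between two pure strategies. Steps 1, 3 and 4 are not needed. Our proof also makes explicit that the dominating strategies are still present when each deletion takes place.

The theorem is also announced in a symposium version [4], whose proof we have not examined. Replacement by a dominating distribution is used for finite-state controllers in [11, 3], and approximate or incremental variants of the algorithm appear in [1, 9, 2].

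The ideas behind our identity are classical. Improving a plan at a conditional belief is the optimality principle for POMDPs [13, 6], and Nair et al. [10] apply it to one agent while the others' policies are fixed. Additivity of payoffs over mutually exclusive branches underlies the sequence form [7]. Shimoji and Watson [12] study dominance conditional on reaching an information set. Our contribution is to pool all copies of the pruned subtree into a single conditioning event, so that one replacement serves for all of them. We know of no earlier proof of the theorem that does this.

## 2. Background

This section fixes the definitions, all of which follow [5].

### 2.1. Partially observable stochastic games

A POSG has agents $1,\dots,n$, a state set $\mathcal S$, and action and observation sets $\mathcal A_i$ and $\mathcal O_i$ for each agent. All these sets are finite and nonempty. When the joint action $\vec a$ is taken in state $s$, agent $i$ earns $R_i(s,\vec a)$. The next state and joint observation are then drawn from $\mathcal P(s',\vec o\mid s,\vec a)$. The game lasts $T$ stages.

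There is one *policy tree* of depth $0$, the empty tree. A tree of depth $t+1$ for agent $i$ consists of a root action and one depth-$t$ tree for each observation in $\mathcal O_i$. The agent takes the root action and continues with the tree selected by its observation. A *strategy* is a tree of depth $T$.

For a profile $(q_i,q_{-i})$ of depth-$t$ trees, $V_i(s,q_i,q_{-i})$ denotes agent $i$'s expected total reward over $t$ stages, starting from state $s$.

### 2.2. Iterated elimination of dominated strategies

A *family* $Q=(Q_1,\dots,Q_n)$ of depth $t$ gives each agent a nonempty set of depth-$t$ trees. Write $Q_{-i}=\prod_{j\ne i}Q_j$. A *belief* of agent $i$ is a distribution $b\in\Delta(\mathcal S\times Q_{-i})$, and the value of a tree $x$ at that belief is

$$V_i(b,x)=\sum_{s,q_{-i}} b(s,q_{-i})\,V_i(s,x,q_{-i}).$$

A tree $q\in Q_i$ is *very weakly dominated* in $Q$ by a set $X\subseteq Q_i\setminus\{q\}$ if

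$$\forall b\ \ \exists x\in X:\qquad V_i(b,x)\ge V_i(b,q). \tag{1}$$

From now on we just say *dominated*. If no set is named, $X=Q_i\setminus\{q\}$. Dominance can also be defined with mixed strategies:

$$\exists p\in\Delta(X)\ \ \forall b:\qquad \sum_{x\in X}p(x)V_i(b,x)\ge V_i(b,q). \tag{2}$$

By linearity, it suffices to check (2) at each pair $(s,q_{-i})$. The two definitions are equivalent by duality, but we do not use this fact. The reader may adopt either one throughout. Under both, enlarging $X$ preserves dominance.

*Iterated elimination* deletes trees one at a time, each being dominated in the family that remains at that moment. The family of all strategies is the *normal form with hidden state*. In the ordinary normal form for an initial state distribution $b^0$, dominance is defined by (1) or (2) with $b$ restricted to the products $b^0\times\mu$, where $\mu\in\Delta(Q_{-i})$.

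### 2.3. The algorithm

The dynamic programming algorithm starts from the family $Q$ of depth $0$ and repeats the following $T$ times.

1. **Backup.** Replace each $Q_i$ by the set of all trees, one level deeper, whose immediate subtrees lie in $Q_i$.
2. **Pruning.** While some agent has a tree that is dominated in $Q$, delete one such tree.

Its output is the final family, which has depth $T$. The order of pruning is arbitrary.

## 3. Dynamic programming as iterated elimination

### 3.1. The strategies represented by a family

For a family $Q$ of depth $t\le T$, define a family $\overline Q$ of strategies by

$$\overline Q_i=\{\text{strategies of agent } i \text{ whose depth-}t\text{ subtrees all lie in } Q_i\}.$$

Here we count the subtrees after all observation sequences of length $T-t$, including sequences of probability zero. We follow the algorithm by tracking $\overline Q$.

### 3.2. The pruning step

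**Theorem 1** *Let $Q$ be a family of depth $t\le T$, and let $Q'$ result from deleting a tree $q\in Q_i$ that is very weakly dominated in $Q$. Then every strategy $d\in\overline Q_i\setminus\overline{Q'}_i$ is very weakly dominated in $\overline Q$ by the set $\overline{Q'}_i$.*

**Proof:** For $x\in Q'_i$, let $d[x]$ be $d$ with every depth-$t$ subtree equal to $q$ replaced by $x$. Then $d[x]\in\overline{Q'}_i$.

Fix a belief $b\in\Delta(\mathcal S\times\overline Q_{-i})$. Draw the initial state and the other agents' strategies from $b$, and play $T-t$ stages with agent $i$ following $d$. Let $E$ be the event that agent $i$'s remaining subtree is $q$. Let $b'$ be the conditional distribution, given $E$, of the current state and the other agents' remaining subtrees. By the definition of $\overline Q_{-i}$, we have $b'\in\Delta(\mathcal S\times Q_{-i})$. If $\Pr(E)=0$, let $b'$ be any such belief. Neither $\Pr(E)$ nor $b'$ depends on $x$.

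The strategies $d$ and $d[x]$ act identically in the first $T-t$ stages, and outside $E$ they also act identically afterward. Given $E$, their expected rewards over the last $t$ stages are $V_i(b',q)$ and $V_i(b',x)$, because the dynamics are Markovian. Hence

$$V_i(b,d[x])-V_i(b,d)=\Pr(E)\,\bigl[V_i(b',x)-V_i(b',q)\bigr]. \tag{3}$$

Under definition (1), some $x\in Q'_i$ makes the right side nonnegative, as required. Under definition (2), let $p$ be a distribution that dominates $q$. Averaging (3) over $p$ makes the right side nonnegative for every $b$, so playing $d[x]$ with probability $p(x)$ dominates $d$. □

When $T=t+1$, the family $\overline Q$ is the backup of $Q$. Thus Theorem 1 of [5] is a special case.

### 3.3. Solving finite-horizon POSGs

We can now prove the main theorem of [5].

**Theorem 2** *For every finite-horizon POSG and every order of pruning, the output of dynamic programming can be obtained from the normal form with hidden state by iterated elimination of very weakly dominated strategies, continued until none remains. The same deletions are valid in the ordinary normal form for every initial state distribution.*

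**Proof:** At the start, $\overline Q$ contains all strategies. At the end, $\overline Q=Q$ is the output, which has no dominated strategy because pruning has stopped. It remains to see how each operation affects $\overline Q$.

A backup leaves $\overline Q$ unchanged. Indeed, the depth-$(t+1)$ subtrees of a strategy all lie in the backup of $Q_i$ exactly when its depth-$t$ subtrees all lie in $Q_i$.

Pruning one tree of agent $i$, which takes $Q$ to $Q'$, removes the strategies in $\overline Q_i\setminus\overline{Q'}_i$. Delete these one at a time, in any order. The set $\overline{Q'}_i$ and the other agents' sets stay in place, so by Theorem 1 each strategy is dominated when it is deleted.

Finally, fixing an initial state distribution only restricts the beliefs to be checked, so every deletion stays valid. □

Fixing the initial distribution may permit further deletions, which the algorithm does not make.

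**Corollary 1** *If all agents in a finite-horizon POSG have the same reward function, then for every initial state distribution $b^0$ the output contains an optimal strategy profile.*

**Proof:** Follow the deletions in Theorem 2. Suppose that an optimal profile $(d,d_{-i})$ is present and that $d$ is deleted. Apply dominance to the belief that draws the state from $b^0$ and is certain of $d_{-i}$. Under either definition, some remaining strategy $d'$ does at least as well as $d$. Since rewards are shared, $(d',d_{-i})$ is also optimal. □

## 4. Example

A small example shows how the two constructions differ. Take one agent, two states, two observations and arbitrary dynamics. Let the actions $\ell$, $r$ and $m$ have reward vectors $(2,0)$, $(0,2)$ and $(1,1)$ over the two states. At depth one, $m$ is dominated by the equal mixture of $\ell$ and $r$.

Let $d$ be the strategy that always plays $m$. It has $2^{T-1}$ leaves. Randomizing independently at each leaf gives a mixture of $2^{2^{T-1}}$ strategies, which is 256 when $T=4$. Theorem 1 uses only $d[\ell]$ and $d[r]$, at every horizon. If $\beta$ is the probability of being in the first state at the last stage, then by (3) their gains over $d$ are $2\beta-1$ and $1-2\beta$. One of these is nonnegative, and their average is zero.

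Theorem 2, like the proof in [5], says that each run of the algorithm realizes some elimination sequence. The converse is false. Take one agent with two actions, two observations, horizon two and zero rewards. Elimination in the normal form can leave any one of the eight strategies. The algorithm keeps only one tree at depth one, so its output has the same action at both leaves.

## 5. Future work

### 5.1. Strict dominance

It is asked in [5] whether a dynamic programming operator can prune only strictly dominated strategies. Equation (3) shows that a strict inequality carries over exactly when $\Pr(E)>0$. This always holds if each observation of each agent has positive probability from every state under every joint action. For such games, our proofs also apply with strict dominance throughout. We do not settle the general question.

### 5.2. Infinite horizons

Equation (3) relies on the fact that a play enters at most one copy of $q$. A node of a finite-state controller can be visited many times, so replacing it may change the distribution of later visits. It would be interesting to know whether the controller reductions of [3] admit a similarly direct treatment.

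## 6. Conclusion

In a finite-horizon POSG, a backup does not change the set of strategies that the algorithm represents. A pruning step removes only strategies that are very weakly dominated by those obtained from them by substitution. These two facts give the theorem of Hansen, Bernstein and Zilberstein, and the second follows from the single identity (3).

## References

[1] C. Amato, A. Carlin, and S. Zilberstein. Bounded dynamic programming for decentralized POMDPs. In *AAMAS Workshop on Multi-Agent Sequential Decision Making in Uncertain Domains*, 2007.

[2] C. Amato, J. S. Dibangoye, and S. Zilberstein. Incremental policy generation for finite-horizon DEC-POMDPs. In *Proceedings of ICAPS*, 2009.

[3] D. S. Bernstein, C. Amato, E. A. Hansen, and S. Zilberstein. Policy iteration for decentralized control of Markov decision processes. *Journal of Artificial Intelligence Research*, 34:89–132, 2009.

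[4] D. S. Bernstein, E. A. Hansen, S. Zilberstein, and C. Amato. Dynamic programming for partially observable stochastic games. In *AAAI Spring Symposium*, 2004.

[5] E. A. Hansen, D. S. Bernstein, and S. Zilberstein. Dynamic programming for partially observable stochastic games. In *Proceedings of AAAI*, pages 709–715, 2004.

[6] L. Kaelbling, M. Littman, and A. Cassandra. Planning and acting in partially observable stochastic domains. *Artificial Intelligence*, 101:99–134, 1998.

[7] D. Koller, N. Megiddo, and B. von Stengel. Fast algorithms for finding randomized strategies in game trees. In *Proceedings of STOC*, pages 750–759, 1994.

[8] H. Kuhn. Extensive games and the problem of information. In *Contributions to the Theory of Games II*, pages 193–216. Princeton University Press, 1953.

[9] A. Kumar and S. Zilberstein. Dynamic programming approximations for partially observable stochastic games. In *Proceedings of FLAIRS*, 2009.

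[10] R. Nair, D. Pynadath, M. Yokoo, M. Tambe, and S. Marsella. Taming decentralized POMDPs: Towards efficient policy computation for multiagent settings. In *Proceedings of IJCAI*, pages 705–711, 2003.

[11] P. Poupart and C. Boutilier. Bounded finite state controllers. In *Advances in Neural Information Processing Systems 16*. MIT Press, 2004.

[12] M. Shimoji and J. Watson. Conditional dominance, rationalizability, and game forms. *Journal of Economic Theory*, 83:161–195, 1998.

[13] R. Smallwood and E. Sondik. The optimal control of partially observable Markov processes over a finite horizon. *Operations Research*, 21:1071–1088, 1973.
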